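# Embeddings of Moving Points in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of the distortion needed to represent $n$ continuously moving points by $n$ points that move continuously in $\mathbb{R}^k$, for every fixed $k\ge 2$. The worst-case distortion is $n^{1/\lfloor k/2\rfloor+o(1)}$, and it is $\Theta(n)$ both in the plane and in space. In particular, points with constant velocities may require distortion $\Omega(n)$ in $\mathbb{R}^3$ although every snapshot embeds there with constant distortion. More generally, for motion with $\psi<k$ parameters the answer is $n^{1/\lceil (k-\psi)/2\rceil+o(1)}$. The upper bounds do not depend on the complexity of the trajectories. For ordinary motion in even dimension they cannot be attained by projections, even by projections that change with time.

## 1 Introduction

Much high-dimensional data changes with time, and a low-dimensional representation of such data is useful only if it follows the change without jumps. Agarwal, Har-Peled, and Yu [1] extended the Johnson-Lindenstrauss lemma [10] to this setting. They proved that a single random projection to $O(\varepsilon^{-2}\log(n\omega/\varepsilon))$ dimensions is a $(1+\varepsilon)$-embedding, at all times, of $n$ points whose motion has winding degree $\omega$. See [4, 15] for later work on projections of curves.

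If the data is to be displayed, the target dimension $k$ is a small constant, and the quantity to minimize is the distortion. For static points this problem was studied by Matoušek [12]. He showed that $n$ points in Euclidean space embed in $\mathbb{R}^k$ with distortion $O(n^{2/k}\sqrt{\log n})$, and in the line with distortion $O(n)$. He also derived a lower bound of $\Omega(n^{1/\lceil k/2\rceil})$ from the van Kampen-Flores theorem.

In this paper we ask how much distortion is needed in fixed dimension when the points move. The definition of an embedding of moving points in [1] allows arbitrary image trajectories, although the embeddings constructed there are fixed linear maps. With this freedom one could hope to pass quickly from a good embedding of one snapshot to a good embedding of the next, so that motion would cost nothing. This turns out to be impossible. The conflict between quality and temporal coherence has been studied experimentally in visualization [7, 16, 17], and Meulemans et al. [14] formalized the price of continuity under the name *topological stability*. We know of no earlier worst-case analysis of this price for embeddings in fixed dimension.

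**Our results.** We allow time to have $\psi\ge1$ coordinates, so that the trajectories are curves for $\psi=1$ and surfaces otherwise. Let $D_{k,\psi}(n)$ be the worst-case distortion (see Section 2). We prove that, for all fixed $k>\psi$,

$$D_{k,\psi}(n)=n^{1/r+o(1)},\qquad\text{where } r=\left\lceil \frac{k-\psi}{2}\right\rceil .$$

This is the exponent of Matoušek's lower bound in dimension $k-\psi$. For $k\le\psi$ there is no bound in terms of $n$.

Section 3 gives the lower bound, by slicing the van Kampen-Flores complex along the time axes. The resulting motion is linear. Unless $\psi=1$ and $k$ is even, each of its snapshots embeds in $\mathbb{R}^k$ with constant distortion, so the entire loss is due to continuity.

In Section 4 we interpolate between static embeddings. This gives distortion $O(n)$ for $k=\psi+1$, and $O(n^{2/(k-\psi)}\sqrt{\log n})$ in general. The latter bound is tight up to the logarithmic factor when $k-\psi$ is even.

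Section 5, the main part of the paper, settles the case of odd $k-\psi$ by a nonlinear construction. For example, ordinary motion embeds in $\mathbb{R}^4$ with distortion $n^{1/2+o(1)}$, whereas time-varying linear maps need $\Omega(n^{2/3})$. The construction borrows three ideas. The first is the deformation of a set onto a skeleton, due to Federer and Fleming [5], with the $L^p$ averaging used by Hardt and Lin [9]. The second is Hajłasz's pointwise notion of gradient [8]. The third is the use of general position at two scales, which Gromov and Guth [6] employed to generalize the thick embeddings of Kolmogorov and Barzdin [11].

## 2 Preliminaries

**Embeddings.** Let $\mathbb{T}=[0,1]^\psi$. A *motion* is a finite set $P$ of continuous maps $x:\mathbb{T}\to\mathbb{R}^d$ such that $x(t)\ne y(t)$ for all distinct $x,y\in P$ and all $t$. It is *linear* if these maps are affine. The set $P(t)=\{x(t)\mid x\in P\}$ is a *snapshot*.

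**Definition 1.** *A $D$-embedding of $P$ into $\mathbb{R}^k$ is a map $F:P\times\mathbb{T}\to\mathbb{R}^k$, continuous in $t$, for which there is a $c>0$ such that, for all $x,y\in P$ and $t\in\mathbb{T}$,*

$$\|x(t)-y(t)\|\le c\,\|F(x,t)-F(y,t)\|\le D\,\|x(t)-y(t)\|.$$

This is the definition of [1], with continuity made explicit. Let $D_{k,\psi}(n)$ be the infimum of all $D$ such that every motion of at most $n$ points, in any dimension $d$, has a $D$-embedding into $\mathbb{R}^k$. Implicit constants may depend on $k$ and $\psi$, but never on $n$, $d$, or the motion.

**Keyframes.** For an integer $m$, take the standard (Kuhn) triangulation of the grid of side $1/m$ in $\mathbb{T}$. We call its vertices *keyframes*. Each keyframe lies in $O(1)$ simplices. Let $\lambda_a(t)$ be the barycentric coordinate of $t$ with respect to the keyframe $a$, and call $a$ *active* at $t$ if $\lambda_a(t)>0$. At most $\psi+1$ keyframes are active at any time, and they are pairwise adjacent. They also have distinct *types*, where the type of $a$ is $m\sum_i a_i \bmod (\psi+1)$. We will take $m$ as large as we please, since no bound depends on it.

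**Two standard tools.** We use the following well-known results.

**Lemma 1 (Local lemma, [2]).** *Consider finitely many events determined by independent random variables. Suppose that each event has probability at most $\pi_0$ and shares variables with at most $\Gamma$ other events. If $e\pi_0(\Gamma+1)\le1$, then with positive probability none of the events occurs.*

**Lemma 2 (van Kampen-Flores, [13]).** *Let $\mathbb{K}$ be the $s$-skeleton of a simplex with $2s+3$ vertices. Every continuous map $\mathbb{K}\to\mathbb{R}^{2s}$ identifies two points that lie in disjoint faces of $\mathbb{K}$.*

## 3 Lower Bound for Linear Motion

We let a nonembeddable complex flow past the observer, one slice at a time. An embedding of the moving slices can then be stacked into a map of the whole complex.

**Theorem 1** *Let $k>\psi$ and $r=\lceil(k-\psi)/2\rceil$. There is a linear motion of at most $n$ points such that every embedding of it into $\mathbb{R}^k$ has distortion $\Omega(n^{1/r})$. If $k\ge2r+1$, then each snapshot of this motion embeds in $\mathbb{R}^k$ with distortion $O(1)$.*

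*For $k\le\psi$, we have $D_{k,\psi}(n)=\infty$ once $n$ exceeds a constant.*

**Proof:** Put $r=0$ if $k\le\psi$, and let $s=r+\psi$. In all cases $k+\psi\le2s$. Let $\mathbb{K}$ be the $s$-skeleton of the simplex spanned by the unit vectors $e_1,\dots,e_{2s+3}$. Define a linear map $\varphi$ by $\varphi(e_i)=(u_i,u_i^2,\dots,u_i^\psi)$, where the $u_i\in[0,1]$ are distinct. Then $\varphi(\mathbb{K})\subseteq\mathbb{T}$, and $\varphi$ maps the affine hull of every $s$-face $f$ onto $\mathbb{R}^\psi$. Hence the fiber over $t$ in this hull is an $r$-flat of the form $H_f+U_ft$, with $U_f$ linear.

Fix $0<\delta<1$. The set $\{z-U_f\varphi(z)\mid z\in f\}$ is a bounded subset of $H_f$, so it has a $\delta$-net of size $O(\delta^{-r})$. For each point $x_0$ of this net, add to $P$ the moving point $x(t)=(x_0+U_ft,\,c_f)$. Here the $c_f\in[0,\delta]$ are distinct numbers in one extra coordinate, which prevents collisions. We regard $\mathbb{K}$ as lying in the hyperplane where this coordinate is zero. Then $|P|=O(\delta^{-r})$, and every $z\in\mathbb{K}$ is within distance $2\delta$ of the snapshot $P(\varphi(z))$.

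Let $F$ be a $D$-embedding of $P$ into $\mathbb{R}^k$, scaled so that $c=1$. For $z\in\mathbb{K}$, set

$$w_x(z)=\max\{0,\,3\delta-\|x(\varphi(z))-z\|\},\qquad \bar F(z)=\frac{\sum_x w_x(z)\,F(x,\varphi(z))}{\sum_x w_x(z)} .$$

The map $\bar F$ is continuous, and $\|\bar F(z)-F(x,\varphi(z))\|\le6\delta D$ whenever $w_x(z)>0$. Apply Lemma 2 to $(\bar F,\varphi):\mathbb{K}\to\mathbb{R}^{k+\psi}$. We obtain points $z,z'$ in disjoint faces with $\varphi(z)=\varphi(z')=t$ and $\bar F(z)=\bar F(z')$. Choose $x,y$ with $w_x(z)>0$ and $w_y(z')>0$. Since $\|z-z'\|\ge\sqrt{2/(s+1)}$,

$$\sqrt{2/(s+1)}-6\delta\le\|x(t)-y(t)\|\le\|F(x,t)-F(y,t)\|\le12\,\delta D .$$

Thus $D=\Omega(1/\delta)$. For $r\ge1$ take $\delta=\Theta(n^{-1/r})$, and for $r=0$ let $\delta\to0$.

Finally, a snapshot lies in $O(1)$ flats of dimension $r$. Its difference vectors therefore lie in $O(1)$ linear subspaces of dimension at most $2r+1$. If $k\ge2r+1$, then with positive probability all singular values of a Gaussian map to $\mathbb{R}^k$, restricted to each of these subspaces, are $\Theta(1)$. $\square$

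## 4 Embedding by Interpolation

The simplest way to animate static embeddings is to let each one fade in and out in its own block of coordinates.

**Lemma 3** *If every snapshot of $P$ has a $D$-embedding into $\mathbb{R}^{k}$, then $P$ has an $O(D)$-embedding into $\mathbb{R}^{(\psi+1)k}$. The constant depends only on $\psi$.*

**Proof:** Choose the keyframes so densely that no distance changes by a factor of more than $2$ within a simplex. Let $f_a$ be a $D$-embedding of $P(a)$ with $c=1$. Let the $i$th block of $F(x,t)$ be $\sum\lambda_a(t)f_a(x)$, summed over the keyframes of type $i$. As the active keyframes have distinct types,

$$\|F(x,t)-F(y,t)\|^2=\sum_a\lambda_a(t)^2\,\|f_a(x)-f_a(y)\|^2 .$$

The claim follows because $1/(\psi+1)\le\sum_a\lambda_a(t)^2\le1$. $\square$

Every $n$-point metric space embeds in the line with distortion $O(n)$ [12]. Together with Lemma 3 and Theorem 1, this gives the following.

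**Corollary 1** *$D_{k,\psi}(n)=\Theta(n)$ for $k\in\{\psi+1,\psi+2\}$.*

In higher dimensions it is better to interpolate between random projections.

**Theorem 2** *For $k>\psi$, every motion of $n$ points has an embedding into $\mathbb{R}^k$ of the form $F(x,t)=A(t)x(t)$, with $A(t)$ a continuous family of linear maps, whose distortion is $O(n^{2/(k-\psi)}\sqrt{\log n})$.*

**Proof:** Let $R$ be a large constant and $\eta=n^{-2/(k-\psi)}/R$. Choose the keyframes so densely that, within a simplex, the unit vector in direction $x(t)-y(t)$ changes by at most $\eta/(2R\sqrt d)$ for every pair $x,y$. Let $A(t)=\sum_a\lambda_a(t)G_a$, where the $G_a$ are independent standard Gaussian $k\times d$ matrices.

For each $\psi$-simplex $S$, let $u$ range over the at most $n^2$ unit vectors at one fixed time in $S$, and let $a$ range over the vertices of $S$. Call $S$ *bad* if one of the following holds:

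- some $G_a$ has Frobenius norm above $R\sqrt d$;
- some $\|G_au\|$ exceeds $R\sqrt{\ln n}$;
- for some $u$, the affine hull of the points $G_au$ passes within $\eta$ of the origin.

The probabilities of the first two events tend to zero as $R$ grows, uniformly in $n$ and $d$. For the third, the centroid of the points $G_au$ is Gaussian and independent of their differences, and the hull has codimension at least $k-\psi$. The probability is thus $O(n^2\eta^{k-\psi})=O(1/R)$.

By Lemma 1 we may assume that no simplex is bad. Then, at every time, $A(t)$ multiplies every distance by a factor between $\eta/2$ and $2R\sqrt{\ln n}$. $\square$

**Remark.** For $\psi=1$, no continuous family of linear maps achieves a better exponent. Let $m=\lfloor n^{1/(k-1)}\rfloor$. Let $X\subset\mathbb{R}^k$ consist of the grid of side $1/m$ on the boundary of $[-1,1]^k$, together with the grid of side $1/m^2$ on the cube $[0,1/m]^{k-1}$ in each coordinate hyperplane. Then $|X|=O(n)$, and $X-X$ contains an $O(m^{-2})$-net of the boundary of $[-1,1]^k$. A linear map $\mathbb{R}^k\to\mathbb{R}^k$ that is a $D$-embedding of $X$ with $c=1$ has norm $O(D)$. It is therefore invertible unless $D=\Omega(m^2)$.

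Now place a static copy of $X$ in $\mathbb{R}^k\subset\mathbb{R}^{k+1}$. Add a distant translate of $R(t)X$, where $R(t)$ rotates the last two coordinates by the angle $\pi t$. The restrictions of $A(t)$ and $A(t)R(t)$ to $\mathbb{R}^k$ have equal determinants at $t=0$ and opposite determinants at $t=1$. So one of them is singular at some time, and $D=\Omega(n^{2/(k-1)})$.

## 5 Better Embedding by Nonlinear Maps

It remains to treat $k=2r-1+\psi$ with $r\ge2$. This is the least dimension in which $(r-1)$-dimensional complexes moving with $\psi$ parameters generically avoid each other. We build the embedding from coarse scales to fine ones. At each scale we push the points onto such a complex and then move the complex into general position.

Three things must be controlled. The complex must have few cells in any one place (Section 5.1). The stretching caused by the pushes must not accumulate (Section 5.2). The pushes must also depend continuously on time (Section 5.3).

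Fix $0<\varepsilon\le1/10$. By Theorem 2, at the cost of a factor $O(n^\varepsilon\sqrt{\log n})$, we may assume that $P$ moves in $\mathbb{R}^N$ with $N=\psi+\lceil2/\varepsilon\rceil$. From now on constants may also depend on $\varepsilon$, and $n=|P|$ is sufficiently large. Set

$$\alpha=r-\varepsilon,\qquad Q=\lceil n^\varepsilon\rceil,\qquad B=nQ^\alpha,\qquad \Lambda=n^{5\varepsilon}B^{1/\alpha}\ln n .$$

Note that $1<\alpha<r$, $B^{1/\alpha}\le n$, and $\Lambda\le n^2$. When the time is fixed we write $x$ for $x(t)$.

### 5.1 Neighborhoods of slowly growing mass

Fix a time. For $x\in P$ and $\Delta>0$, define the smoothed mass

$$\mu(x,\Delta)=\sum_{y\in P}e^{-\|x-y\|/\Delta}.$$

It lies in $[1,n]$, is nondecreasing in $\Delta$, and satisfies

$$|\ln\mu(x,\Delta)-\ln\mu(y,\Delta)|\le\|x-y\|/\Delta. \tag{1}$$

For $\rho>0$, let

$$M_\rho(x)=\min_{0<\Delta\le\rho}\ \mu(x,\Delta)\,(\rho/\Delta)^\alpha ,$$

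and let $\beta_\rho(x)$ be a minimizer. Since $M_\rho(x)\le n$, we have $\beta_\rho(x)\ge\rho/n$. The definition also gives $M_{Q\rho}(x)\le Q^\alpha M_\rho(x)$.

Define the radius $\theta_\rho(x)$ as the solution $\theta$ of

$$\mu(x,\theta)\,(\theta/\rho)^{1/\ln n}=M_\rho(x). \tag{2}$$

The left side is continuous and strictly increasing in $\theta$. It is at most $M_\rho(x)$ at $\beta_\rho(x)$ and at least $M_\rho(x)$ at $\rho$. Hence $\theta_\rho(x)$ is well defined and continuous in time, and

$$\rho/n\le\beta_\rho(x)\le\theta_\rho(x)\le\rho,\qquad M_\rho(x)\le\mu(x,\theta_\rho(x))\le e\,M_\rho(x). \tag{3}$$

We represent the ball of this radius around $x$ by the point $h_\rho(x)=(x,\theta_\rho(x))$ of the hyperbolic upper half-space $\mathbb{H}=\mathbb{R}^N\times(0,\infty)$. We need only these facts about $\mathbb{H}$:

- The distance between $(x,\theta)$ and $(y,\theta')$ is at most $\|x-y\|/\theta+|\ln(\theta'/\theta)|$.
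- If this distance is $O(1)$, then $\|x-y\|=O(\theta)$.
- A ball of constant radius contains $O(1)$ points of any $1$-separated set.

Call $x$ and $y$ *$\rho$-far* if $d_{\mathbb{H}}(h_\rho(x),h_\rho(y))>8$. By (3), there is a constant $c_1\ge1$ such that $x$ and $y$ are $\rho$-far whenever $\|x-y\|>c_1\rho$.

**Lemma 4** *(i) $d_{\mathbb{H}}(h_\rho(x),h_\rho(y))\le(1+2\ln n)\,\|x-y\|/\min\{\beta_\rho(x),\beta_\rho(y)\}$.*

*(ii) If no two points of $X\subseteq P$ are $Q\rho$-far, then $h_\rho(X)$ can be covered by $O(Q^\alpha\log n)$ unit balls.*

**Proof:** (i) Let $\gamma=\|x-y\|/\min\{\beta_\rho(x),\beta_\rho(y)\}$. By (1), $|\ln M_\rho(x)-\ln M_\rho(y)|\le\gamma$. Suppose that $\theta=\theta_\rho(x)\le\theta'=\theta_\rho(y)$. Then $\mu(y,\theta')\ge\mu(y,\theta)\ge e^{-\gamma}\mu(x,\theta)$. Comparing (2) for $x$ and for $y$ gives $\ln(\theta'/\theta)\le2\gamma\ln n$. Since $\|x-y\|/\theta\le\gamma$, the claim follows.

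(ii) Let $z\in X$ minimize $\theta_{Q\rho}$, and put $\theta_0=\theta_{Q\rho}(z)$. Every $x\in X$ is within $O(\theta_0)$ of $z$. So by (1) and (3),

$$Q^\alpha M_\rho(x)\ge M_{Q\rho}(x)\ge\mu(x,\theta_0)/e=\Omega(\mu(z,\theta_0)). \tag{4}$$

Split $X$ into $O(\log n)$ classes, in each of which $\theta/2<\theta_\rho(x)\le\theta$ for some $\theta$. Let $x_1,\dots,x_\nu$ be a maximal $\theta$-separated subset of one class. The image of the class is covered by $O(\nu)$ unit balls, so it suffices to show that $\nu=O(Q^\alpha)$.

If $\theta>\theta_0/2$, then $\nu=O(1)$ by packing in $\mathbb{R}^N$. Otherwise, for every $y\in P$,

$$\sum_i e^{-\|x_i-y\|/\theta}\le\sum_i e^{-\|x_i-y\|/(2\theta)}\,e^{-\|x_i-y\|/\theta_0}=O\big(e^{-\|z-y\|/\theta_0}\big),$$

because the $x_i$ are $\theta$-separated and lie within $O(\theta_0)$ of $z$. Summing over $y$ gives $\sum_i\mu(x_i,\theta)=O(\mu(z,\theta_0))$. Each term is at least $M_\rho(x_i)$ by (3), and so (4) yields $\nu=O(Q^\alpha)$. $\square$

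### 5.2 Tame maps

A *$\Delta$-cube* is a half-open cell of the grid $\Delta\mathbb{Z}^N$. We use only values of $\Delta$ that are integer powers of $Q$, so the grids are nested. Fix a time $t$ and a scale $\sigma>0$. Let $\ell(x)$ be the smallest power $\Delta$ of $Q$ such that

$$\mu(x,\Delta)\,(\sigma/\Delta)^\alpha\le B .$$

The power in $(\sigma/Q,\sigma]$ qualifies, so $\sigma B^{-1/\alpha}\le\ell(x)\le\sigma$. Rounding $\beta_\rho(x)$ down to a power of $Q$ shows that

$$\ell(x)\le\beta_\rho(x)\qquad\text{whenever }\sigma\le\rho. \tag{5}$$

A *group* consists of all points that have the same value $\ell(x)=\Delta$ and lie in the same $\Delta$-cube. For $g:P\to\mathbb{R}$, define the norm

$$\|g\|_{\sigma,t}=\max_{\text{groups }X}\Big(\sum_{x\in X}|g(x)|^\alpha\Big)^{1/\alpha}.$$

It dominates $\max|g|$. The group of $x$ has $O(\mu(x,\ell(x)))$ points, and therefore

$$\|\sigma/\ell\|_{\sigma,t}=O(B^{1/\alpha}). \tag{6}$$

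**Definition 2.** *A continuous map $F:P\times\mathbb{T}\to\mathbb{R}^k$ is $\sigma$-tame if for every $t$ there is a function $g_t\ge0$ with $\|g_t\|_{\sigma,t}\le\Lambda$ such that, for all $x,y\in P$,*

$$\|F(x,t)-F(y,t)\|\le(g_t(x)+g_t(y))\,\|x(t)-y(t)\|^{1+\varepsilon}\,\sigma^{-\varepsilon}.$$

*It has crowding at most $V$ at $(\sigma,\rho)$ if, for every time $t$ and every ball of radius $\sigma$ in $\mathbb{R}^k$, the points $h_\rho(x,t)$ with $F(x,t)$ in this ball can be covered by $V$ unit balls of $\mathbb{H}$.*

The exponent $1+\varepsilon$ is what prevents losses from accumulating. When $\sigma$ decreases, the factor $\sigma^{-\varepsilon}$ grows and absorbs the constants.

### 5.3 One round of refinement

Throughout this subsection $\sigma\le\rho$ are fixed, and $F$ is a $\sigma$-tame map. Let

$$\Phi(x,t)=\big(F(x,t)/\sigma,\ h_\rho(x,t)\big)\in\mathbb{R}^k\times\mathbb{H},$$

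where the product carries the maximum of the two metrics. Fix a maximal $1$-separated subset $\mathcal{N}$ of this space. Partition it into $L=O(1)$ nonempty classes $\mathcal{N}_1,\dots,\mathcal{N}_L$, in each of which all distances exceed $6$.

Put $\tau=\sigma/n^5$. Call two times *close* if they differ by at most $3/m$ in every coordinate. Choose $m$ so large that, between close times, each point moves by at most $\tau/2$ and each $\Phi(x,\cdot)$ moves by at most $1$. The *window* $W(a)$ is the set of keyframes within two edges of the keyframe $a$. We write $\ell_a$ and $\mu_a$ for the functions $\ell$ and $\mu$ at time $a$.

**Scores.** Let $\mathcal{D}$ be the set of powers of $Q$ in $[\sigma B^{-1/\alpha},\sigma]$, so that $|\mathcal{D}|=O(1)$. For $\Delta\in\mathcal{D}$, set

$$\kappa_{a,\Delta}(x)=\mu_a(x,\Delta)(\sigma/\Delta)^\alpha,\qquad \omega_{a,\Delta}(x)=\min\Big\{1,\ \big(2B/\kappa_{a,\Delta}(x)\big)^{3\log_2n}\Big\}.$$

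Between close times, $\mu(x,\Delta)$ changes by a factor of at most $e^{\tau/\Delta}\le\exp(n^{-4})$. Together with (1), this gives the following properties.

- **(a)** For $b\in W(a)$, the functions $\omega_{a,\Delta}$ and $\omega_{b,\Delta}$ agree within a factor of $2$.
- **(b)** If $\ell_b(x)=\Delta$ for some $b\in W(a)$, then $\kappa_{a,\Delta}(x)\le2B$ and $\omega_{a,\Delta}(x)=1$. The same holds for all $x$ if $\Delta=\max\mathcal{D}$.
- **(c)** If $\kappa_{a,\Delta}(x)>4B$, then $\omega_{a,\Delta}(x)\le n^{-3}$.
- **(d)** $|\omega_{a,\Delta}(x)-\omega_{a,\Delta}(y)|=O(\log n)\,(\omega_{a,\Delta}(x)+\omega_{a,\Delta}(y))\,\|x(a)-y(a)\|/\Delta$.

For every keyframe $a$, class $j$, and $\Delta\in\mathcal{D}$, we will choose values in $[-1,1]$ at the points of $\Delta\mathbb{Z}^N$. Let $\eta_{a,j,\Delta}$ be their multilinear interpolation, which is $O(1/\Delta)$-Lipschitz. Define the *scores*

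$$v_{a,j}(x)=2-\operatorname{dist}(\Phi(x,a),\mathcal{N}_j)+J_{a,j}(x),\qquad J_{a,j}(x)=\frac1{2|\mathcal{D}|}\sum_{\Delta\in\mathcal{D}}\omega_{a,\Delta}(x)\,\eta_{a,j,\Delta}(x(a)).$$

Note that $|J_{a,j}|\le1/2$.

The *threshold* of a list of numbers is the largest $T\le1/2$ such that fewer than $r$ entries have absolute value below $T$. It is $1$-Lipschitz in the maximum norm, and it can only decrease when entries are added. Let $Z_a(x)\ge2$ be the reciprocal of the threshold of the list $(v_{b,j}(x))_{b\in W(a),\,j\le L}$. This will be the factor by which the round stretches distances at $x$.

**Lemma 5** *Suppose that each keyframe $a$ is given a list of $O(1)$ functions $w:P\to[0,\infty)$, including the constant $1$. The grid values can be chosen so that, for every $a$, every $w$ in its list, every $\Delta\in\mathcal{D}$, and every $\Delta$-cube $C$,*

$$\sum_{x(a)\in C}\big(w(x)Z_a(x)\big)^\alpha=O\Big(\sum_{x(a)\in C}\big(w(x)/\omega_{a,\Delta}(x)\big)^\alpha\Big).$$

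*In particular, every $Z_a(x)$ is finite.*

**Proof:** We add the terms of the $J_{a,j}$ one scale at a time, from the largest $\Delta$ to the smallest. Consider the step for $\Delta$, and draw all its grid values independently and uniformly. Fix $a$ and $x$. Write $\omega=\omega_{a,\Delta}(x)$, and let $Z^-$ and $Z^+$ be the values of $Z_a(x)$ before and after the step. Initially $Z^-$ may be infinite.

By (a), the scores of $x$ in the window receive independent increments of absolute value at most $\omega$. Each increment has density $O(1/\omega)$, because some interpolation coefficient is at least $2^{-N}$. If $Z^+>z\ge2$, then $r$ of these scores lie in $(-1/z,1/z)$. Hence $\Pr[Z^+>z]=O((\omega z)^{-r})$. Since $\alpha<r$, it follows that $\mathbf{E}[(Z^+)^\alpha]=O(\omega^{-\alpha})$. Moreover, if $Z^-\le1/(2\omega)$, then $Z^+\le2Z^-$ with certainty. In all cases,

$$\mathbf{E}\big[(Z^+)^\alpha\big]=O\big(\min\{Z^-,1/\omega\}^\alpha\big).$$

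By Markov's inequality, for a given triple $(a,w,C)$ the bound

$$\sum_{x(a)\in C}(wZ^+)^\alpha\le c_2\sum_{x(a)\in C}\big(w\cdot\min\{Z^-,1/\omega_{a,\Delta}\}\big)^\alpha \tag{7}$$

fails with probability $O(1/c_2)$. This event depends only on the values at the corners of $C$ for the keyframes in $W(a)$. It thus shares variables with $O(1)$ other such events. By Lemma 1, for a large constant $c_2$ we can fix the values so that (7) holds for all triples.

After the step for $\Delta$, (7) gives the required bound for $\Delta$-cubes. Each of the $O(1)$ later steps increases the left side by a factor of at most $c_2$, as one sees by summing (7) over the smaller cubes inside $C$. $\square$

Let $g_b$ be the function of Definition 2 at time $b$, and put $w_b=g_b+n^{5\varepsilon}(\ln n)\,\sigma/\ell_b$. By (6), $\|w_b\|_{\sigma,b}=O(\Lambda)$. We fix the grid values by applying Lemma 5 with the following list for $a$:

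$$1,\qquad \omega_{a,\Delta},\qquad w_b\cdot\mathbf{1}[\ell_b=\Delta]\qquad(\Delta\in\mathcal{D},\ b\in W(a)).$$

**Pushing onto a moving complex.** Let $T_a(x)$ be the threshold of the scores of $x$ at $a$ and at the neighbors of $a$. Define

$$T(x,t)=\sum_a\lambda_a(t)\,T_a(x),\qquad s_{a,j}(x,t)=\min\Big\{1,\ \max\Big\{0,\ \frac{v_{a,j}(x)}{T(x,t)}\Big\}\Big\}.$$

If $a$ is active at $t$, then $1/Z_a(x)\le T(x,t)\le1/2$. The *weights* $s_{a,j}(x,t)$ are continuous in $t$ and have three properties.

- **(e)** If $s_{a,j}(x,t)>0$, then a unique point $u_{a,j}(x)\in\mathcal{N}_j$ lies within $5/2$ of $\Phi(x,a)$.
- **(f)** For each $a$, some weight $s_{a,j}(x,t)$ equals $1$. Indeed, some net point is within $1$ of $\Phi(x,a)$, so some score is at least $1/2$.
- **(g)** Over all active keyframes together, at most $r-1$ weights of $x$ lie strictly between $0$ and $1$. Indeed, $T(x,t)\le T_a(x)$ for some active $a$, and the list defining $T_a(x)$ contains the scores at all active keyframes.

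For each keyframe $a$ and each $u\in\mathcal{N}$, we choose an *anchor* $z(a,u)=\sigma(\bar u+\xi_{a,u})$. Here $\bar u$ is the $\mathbb{R}^k$-component of $u$, and $\xi_{a,u}$ lies in the unit ball of $\mathbb{R}^k$. Omitting terms of weight zero, set

$$F^\circ(x,t)=\sum_a\lambda_a(t)\,\frac{\sum_j s_{a,j}(x,t)\,z(a,u_{a,j}(x))}{\sum_j s_{a,j}(x,t)} . \tag{8}$$

This map is continuous. Every net point used in (8) is within $7/2$ of $\Phi(x,t)$, so $\|F^\circ-F\|\le5\sigma$ everywhere. We first bound the expansion of $F^\circ$ for arbitrary anchors, and then choose the anchors.

**Lemma 6** *For every $\sigma'\le\sigma/8$ and every time $t$, there is a function $G\ge0$ with $\|G\|_{\sigma',t}=O(\Lambda)$ such that, for all $x,y\in P$ and $\delta=\|x(t)-y(t)\|$,*

$$\|F^\circ(x,t)-F^\circ(y,t)\|\le(G(x)+G(y))\,(\delta+\tau)^{1+\varepsilon}\sigma^{-\varepsilon}.$$

**Proof:** Fix a keyframe $a$ that is active at $t$. For a pair $x,y$, put $Z=\min\{Z_a(x),Z_a(y)\}$ and

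$$E=\max_{b\in W(a),\ j}\Big(\operatorname{dist}(\Phi(x,b),\Phi(y,b))+|J_{b,j}(x)-J_{b,j}(y)|\Big).$$

Corresponding scores of $x$ and $y$ in the window differ by at most $E$, and hence so do $T(x,t)$ and $T(y,t)$. For $T\ge T'>0$, the truncations of $v/T$ and $v'/T'$ to $[0,1]$ differ by at most $(|v-v'|+T-T')/T$. Thus corresponding weights differ by at most $2EZ$. We claim that

$$\|F^\circ(x,t)-F^\circ(y,t)\|=O(\sigma EZ). \tag{9}$$

Compare the two averages in (8) for one active keyframe $b$. If $\operatorname{dist}(\Phi(x,b),\Phi(y,b))\ge1$, they differ by $O(\sigma E)$, since they are within $O(\sigma)$ of $F(x,b)$ and $F(y,b)$. Otherwise $x$ and $y$ cannot use different net points of the same class. Both averages are then taken over a common set of at most $L$ anchors, of diameter $O(\sigma)$, with total weights at least $1$. This proves (9).

At every time $b\in W(a)$, the distance between $x$ and $y$ is at most $\delta+\tau$. We bound the Euclidean part of $E$ by tameness, the hyperbolic part by Lemma 4(i) and (5), and the last part by (a) and (d). Since $n^{5\varepsilon}((\delta+\tau)/\sigma)^\varepsilon\ge1$, we obtain

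$$\sigma E=O\big(w(x)+w(y)\big)\,(\delta+\tau)^{1+\varepsilon}\sigma^{-\varepsilon},\qquad\text{where}\quad w=\sum_{b\in W(a)}w_b+n^{5\varepsilon}\ln n\sum_{\Delta\in\mathcal{D}}\frac{\sigma}{\Delta}\,\omega_{a,\Delta}.$$

By (9), a constant multiple of $wZ_a$ can serve as $G$. It remains to bound its norm.

Suppose that a function $f\ge0$ is supported on points with $\kappa_{a,\Delta}\le4B$, and that $\sum_{x(a)\in C}f(x)^\alpha\le Y^\alpha$ for every $\Delta$-cube $C$. Then

$$\|f\|_{\sigma',t}=O(Y). \tag{10}$$

Indeed, a point of the support satisfies $\mu_t(x,\Delta)(\sigma'/\Delta)^\alpha\le B$. Its group for $(\sigma',t)$ therefore lies in a cube of side at most $\Delta$ at time $t$, and meets only $O(1)$ of the $\Delta$-cubes at time $a$.

Consider first $f=Z_aw_b\mathbf{1}[\ell_b=\Delta]$. The points with $\ell_b(x)=\Delta$ and $x(a)\in C$ belong to $O(1)$ groups for $(\sigma,b)$. By Lemma 5 and (b), (10) applies with $Y=O(\Lambda)$.

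Consider next $f=Z_a(\sigma/\Delta)\omega_{a,\Delta}$. By Lemma 5, the sum of $f^\alpha$ over a cube $C$ is $O((\sigma/\Delta)^\alpha)$ times the number of points in $C$. This is $O(B)$ if $C$ contains a point with $\kappa_{a,\Delta}\le4B$. So the restriction of $f$ to such points has norm $O(B^{1/\alpha})$ by (10). Lemma 5 with the constant function and $\max\mathcal{D}$ gives $Z_a=O(n)$ everywhere. At the remaining points, (c) and $\sigma/\Delta\le n$ then give $f\le1$, which contributes at most $n^{1/\alpha}$ to the norm.

Adding the $O(1)$ terms, we get $\|wZ_a\|_{\sigma',t}=O(\Lambda)$. $\square$

**Lemma 7** *There is a constant $c_3>0$ with the following property. Let $2\le K\le r+1$ and $q\ge1$, and suppose that $F$ has crowding at most $V$ at $(\sigma,\rho)$, where*

$$V^{K-1}\le c_3\,q^{(K-2)(r+\psi)+1}. \tag{11}$$

*Then the anchors can be chosen so that at no time does $F^\circ$ map $K$ pairwise $\rho$-far points into a ball of radius $2\sigma/q$.*

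**Proof:** Choose the $\xi_{a,u}$ independently and uniformly. The weights do not depend on them.

The *pattern* of a pair $(x,t)$ records the simplex $S$ whose relative interior contains $t$, the pairs $(a,u)$ whose anchors are used in (8), and which of them have weight less than $1$. We consider only patterns that occur. There are finitely many of them. The net points of one pattern are within distance $7$ of each other, so each anchor belongs to $O(1)$ patterns. Two points that are $\rho$-far at time $t$ have patterns with no common anchor.

For a fixed pattern, (8) is a function of the barycentric coordinates in $S$ and, by (g), of at most $r-1$ free weights in $[0,1]$. This function is $O(\sigma)$-Lipschitz by (f).

We define one bad event for each $K$-tuple of patterns that have the same simplex and pairwise disjoint sets of anchors. It occurs if, for some common barycentric coordinates and some free weights, the $K$ positions lie in a ball of radius $2\sigma/q$. The parameter space has dimension at most $K(r-1)+\psi$, so it has a $(1/q)$-net of size $O(q^{K(r-1)+\psi})$. If the event occurs, the positions at some point of this net are within $O(\sigma/q)$ of each other.

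For fixed parameters, the $K$ positions are independent. Each has density $O(\sigma^{-k})$, since some anchor has coefficient at least $1/((\psi+1)L)$. As $k=2r-1+\psi$, the bad event has probability

$$O\big(q^{K(r-1)+\psi-k(K-1)}\big)=O\big(q^{-(K-2)(r+\psi)-1}\big).$$

Now count the nonempty bad events that involve a given $\xi_{a,u}$. Their simplex has $a$ as a vertex. Each of their patterns contains a pair $(a,u')$ such that $\|\bar u'-\bar u\|=O(1)$ and $u'$ is within $5/2$ of $\Phi(y,a)$ for some $y\in P$. By the crowding bound at time $a$, there are $O(V)$ such $u'$, and hence $O(V)$ such patterns. One of the $K$ patterns must contain $(a,u)$ itself, so the number of events is $O(V^{K-1})$. Each event involves $O(1)$ variables, and the claim follows from (11) and Lemma 1. $\square$

The last step of a round removes the additive term $\tau$ by merging points that are extremely close.

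**Lemma 8** *Let $\sigma\le\rho$, $2\le K\le r+1$, and $1\le q\le Q$. Let $F$ be $\sigma$-tame with crowding at most $V$ at $(\sigma,\rho)$, and assume (11). Then there is a map $F'$ such that*

*(i) $\|F'-F\|\le6\sigma$ everywhere;*

*(ii) at no time does $F'$ map $K$ pairwise $\rho$-far points into a ball of radius $\sigma/q$;*

*(iii) $F'$ is $\sigma'$-tame for every $\sigma'\le\sigma/\ln n$.*

**Proof:** Take $F^\circ$ with the anchors of Lemma 7. Treat each time and each coordinate separately. If the coordinate takes the values $p_x$, $x\in P$, let $U=\bigcup_x[p_x,\,p_x+n^3\tau]$, and subtract from each $p_x$ the length of $U\cap(-\infty,p_x]$. This operation is continuous in the values. It increases no difference, and it makes two values equal if they differed by at most $n^3\tau$. The resulting map $F'$ is within $\sqrt k\,n^4\tau\le\sigma/q$ of $F^\circ$, which gives (i) and (ii).

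For (iii), let $G$ and $\delta$ be as in Lemma 6. If $\delta<\tau$, then $\|F^\circ(x,t)-F^\circ(y,t)\|=O(\Lambda\tau)$, which is less than $n^3\tau$. So $F'(x,t)=F'(y,t)$. If $\delta\ge\tau$, then $(\delta+\tau)^{1+\varepsilon}\le4\delta^{1+\varepsilon}$. In both cases, the inequality of Definition 2 holds at scale $\sigma'$ with $g_t=4(\sigma'/\sigma)^\varepsilon G$. Its norm is $O(\Lambda/\ln^\varepsilon n)$, which is at most $\Lambda$ for large $n$. $\square$

### 5.4 The embedding

Each scale takes two rounds. The first spreads the points until only a constant number of far points share a small ball, and the second separates these.

**Theorem 3** *Let $k=2r-1+\psi$ with $r\ge2$. For every $\varepsilon>0$, every motion of $n$ points has an embedding into $\mathbb{R}^k$ with distortion $O(n^{1/r+\varepsilon})$.*

**Proof:** We keep the notation of this section. Let $\rho_0$ be a power of $Q$ that is at least $n$ times the diameter of every snapshot. Let $V_0$ be a sufficiently large constant multiple of $Q^\alpha\ln n$. For $\rho=\rho_0,\rho_0/Q,\rho_0/Q^2,\dots$ we construct a map $F_\rho$ that is $\rho$-tame and has crowding at most $V_0$ at $(\rho,\rho)$.

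Start with $F_{\rho_0}=0$. By (3), the set $h_{\rho_0}(P)$ always lies within $O(1)$ of a vertical segment of hyperbolic length $\ln n$. The crowding is therefore $O(\log n)$.

Given $F_\rho$, apply Lemma 8 with $\sigma=\rho$, $K=r+1$, and $q=Q/\ln^2n$. The exponent of $q$ in (11) is at least $r^2$, while $V_0^r=O(Q^{\alpha r}\log^rn)$. Since $\alpha<r$, (11) holds. Put $\sigma_1=(\rho/Q)\ln^2n$. The resulting map is $\sigma_1$-tame. Among the points that it sends into a ball of radius $\sigma_1$, a maximal pairwise $\rho$-far subset has at most $r$ elements. Hence its crowding at $(\sigma_1,\rho)$ is $O(1)$.

Apply Lemma 8 again, with the same $\rho$ and with $\sigma=\sigma_1$, $K=2$, and $q=\ln n$. Condition (11) now reads $O(1)\le c_3\ln n$. Call the result $F_{\rho/Q}$. It is $(\rho/Q)$-tame, and

$$\|F_{\rho/Q}(x,t)-F_{\rho/Q}(y,t)\|>(\rho/Q)\ln n\qquad\text{whenever $x,y$ are $\rho$-far at time $t$.} \tag{12}$$

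In particular, no $\rho$-far pair is mapped into a ball of radius $\rho/Q$. By Lemma 4(ii), the crowding at $(\rho/Q,\rho/Q)$ is at most $V_0$. This completes the induction.

Since $\|F_{\rho/Q}-F_\rho\|\le12\rho$, the maps converge uniformly to a continuous map $F$ with $\|F-F_\rho\|\le24\rho$. Fix distinct $x,y$ and a time $t$, and let $\delta=\|x(t)-y(t)\|$. Taking $\rho\in(\delta/Q,\delta]$ and using tameness,

$$\|F(x,t)-F(y,t)\|\le2\Lambda Q^\varepsilon\delta+48\rho=O(\Lambda Q\delta).$$

Taking instead the largest $\rho$ with $c_1\rho<\delta$, the two points are $\rho$-far, and (12) gives

$$\|F(x,t)-F(y,t)\|\ge(\rho/Q)(\ln n-48)\ge\delta/(c_1Q^2).$$

The distortion is thus $O(\Lambda Q^3)=O(n^{1/\alpha+9\varepsilon}\log n)$. Including the initial reduction to $\mathbb{R}^N$, and using $1/\alpha\le1/r+\varepsilon$, we get $O(n^{1/r+12\varepsilon})$. Rescaling $\varepsilon$ completes the proof. $\square$

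Theorems 1, 2, and 3 and Corollary 1 together cover all dimensions.

**Theorem 4** *For all fixed $k>\psi\ge1$,*

$$D_{k,\psi}(n)=n^{1/\lceil(k-\psi)/2\rceil+o(1)}.$$

*In particular, $D_{k,1}(n)=n^{1/\lfloor k/2\rfloor+o(1)}$ for every $k\ge2$.*

## 6 Conclusions

We have found the exponent of the distortion of moving points in every fixed dimension. Continuity in time can be the only obstacle to a good embedding. In the worst case, an animation in three dimensions is no better, up to a constant factor, than an animation in the plane.

The results extend to time-varying metrics, which were also considered in [1]. The proof of Lemma 3 uses only the continuity of the distances, and every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$ [3]. A continuous family of metrics on $n$ points is therefore within distortion $O(\log n)$ of a Euclidean motion, and Theorem 4 holds for such families with the same exponent. So does Corollary 1, by a direct application of Lemma 3.

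Two questions remain. Our bounds match up to a constant factor only for $k\le\psi+2$, and we do not know whether $D_{k,\psi}(n)=\Theta(n^{1/r})$ in general. Also, the upper bounds place no limit on the speed of the image points. It would be interesting to know how much distortion is needed when that speed is bounded in terms of the speed of the original points.
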